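# Regression Oracles Need a Variance Model: A Black-Box Lower Bound on Second-Order Regret with Adaptive Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level regression attains regret $\widetilde O(\sqrt{d_{\mathcal F}\log N_{\mathcal F}\,\Lambda})$, plus a lower-order term, in nonlinear contextual bandits. Here $d_{\mathcal F}$ and $N_{\mathcal F}$ are the Eluder dimension and covering number of the reward class $\mathcal F$, and $\Lambda$ is the total variance. The lower-order term depends on a second class $\mathcal G$ that models squared rewards, and removing this dependence was left open. We prove that, with adaptive decision sets, no polynomial-cost algorithm that sees $\mathcal F$ only through a weighted least squares oracle can remove it. For each $\xi>0$, we construct classes with $\log N_{\mathcal F}\le k$ and $d_{\mathcal F}\le d=k^2$ on which such an algorithm has regret at least $k^{1-\xi}\sqrt{d\Lambda}$, at every sufficiently large polynomial horizon. The same bound holds for oracles with arbitrary convex losses when $d=k^3$.

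## 1 Introduction

Second-order bounds let a contextual bandit algorithm profit from low noise: they replace the horizon $T$ by the total variance $\Lambda=\sum_t\sigma_t^2$. For nonlinear reward classes, one also wants to access the class only through a regression solver.

Write $d=d_{\mathcal F}$ and $k=\log N_{\mathcal F}$. With unknown variances and only a model of the mean, Jia et al. (2024) and Pacchiano (2025) obtain the leading term $d\sqrt{k\Lambda}$. The algorithm UCB-MLR of [MLR] improves this, for rewards in $[0,1]$, to

$$\widetilde O\big(\sqrt{dk\Lambda}+\max\{1,C_{\mathcal G}\}\,dk\big),\qquad C_{\mathcal G}\asymp\sqrt{d_{\mathcal G}\log N_{\mathcal G}/(dk)}. \tag{1.1}$$

It assumes a class $\mathcal G$ containing the second moment of the reward, and it measures computation in calls to a weighted least squares oracle. Since $\mathcal G$ affects only the lower-order term, it may look dispensable. The authors pose the removal of $C_{\mathcal G}$ as an open problem.

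*Can a regression-oracle algorithm attain (1.1) with no dependence on $\mathcal G$?*

Table 1: Leading regret terms, without logarithmic factors.

| Result | Type | Scope | Leading term |
|---|---|---|---|
| Jia et al. (2024); Pacchiano (2025) | Upper | $\mathcal F$ only | $d\sqrt{k\Lambda}$ |
| [MLR] | Upper | $\mathcal F$ and $\mathcal G$ | $\sqrt{dk\Lambda}$ |
| Jia et al. (2024) | Lower | All algorithms | $\sqrt{d\Lambda}$ |
| He & Gu (2025) | Lower | Linear classes, $k\approx d$ | $\sqrt{dk\Lambda}$ |
| **Theorem 4.1(a)** | Lower | Least squares oracle, adaptive sets, $d\ge k^2$ | $k^{1-\xi}\sqrt{d\Lambda}$ |
| **Theorem 4.1(b)** | Lower | Convex-loss oracle, adaptive sets, $d\ge k^3$ | $k^{1-\xi}\sqrt{d\Lambda}$ |

The answer is no when decision sets may depend on the past. We make three contributions.

- We construct instances with average variance about $1/k$ on which polynomial-cost oracle algorithms have regret about $\sqrt{dkT}$, up to factors $k^\xi$. This is the rate of an algorithm that ignores variance. The loss relative to (1.1) is nearly $\sqrt k$, and it occurs in the *leading* term.
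- We deduce that a $\mathcal G$-free bound with leading term $d^{\beta}\sqrt{k\Lambda}$ needs $\beta\ge3/4$ with a least squares oracle. It needs $\beta\ge2/3$ even if the oracle minimizes Huber, logarithmic or any other convex losses.
- We check that (1.1) is attainable in the same oracle model, for finite classes, given an oracle for $\mathcal G$. The separation is therefore due to the variance model.

**Notations** We write $[n]=\{1,\dots,n\}$. In the lower bound, $c$, $C$ and $O(\cdot)$ involve constants depending only on $\xi$, and $o(1)$ refers to $k\to\infty$. The notation $\widetilde O$ hides logarithms of $T$ and of the inverse failure probability.

## 2 Related Work

**Second-Order Regret** Zhao et al. (2023) treat linear rewards. For general classes, Ye et al. (2025) allow heavy tails, and Wang et al. (2024) obtain square-root dependence on an Eluder dimension by modelling the whole reward distribution. The lower bounds of Jia et al. (2024) and He & Gu (2025) are information-theoretic. They do not exceed the leading term of (1.1), so they leave the role of $\mathcal G$ open.

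**Limits of Oracles** Foster & Krishnamurthy (2021) show that the plug-in least squares estimator can miss first-order rates. Our result covers many adaptive fits with arbitrary weights and labels. Hazan & Koren (2016) prove black-box lower bounds for online learning with an optimization oracle, and Attias et al. (2026) study related tradeoffs between regret and oracle calls. From this line we borrow random labels and decoys that fit only a prefix of the interaction. The added difficulty here is to keep the Eluder dimension small, which already guarantees $\sqrt T$ regret with an oracle.

## 3 Preliminaries

**Nonlinear Contextual Bandits** In round $t\in[T]$, the environment offers a finite set $\mathcal X_t\subseteq\mathcal X$, which may depend on the past. The learner picks $x_t\in\mathcal X_t$ and observes $y_t\in[0,1]$. Given $x_t$ and the past, $y_t$ has mean $f_*(x_t)$ and variance $\sigma_t^2$. The regret is
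$$\mathrm{Regret}(T)=\sum_t\Big(\max_{x\in\mathcal X_t}f_*(x)-f_*(x_t)\Big).$$
All classes are finite and $[0,1]$-valued, and we take $N_{\mathcal F}=|\mathcal F|$.

**Assumption 3.1.** $f_*\in\mathcal F$.

**Assumption 3.2.** For some $g_*\in\mathcal G$, the conditional mean of $y_t^2$ is $g_*(x_t)$ in every round.

The further condition $\mathrm{Var}[y_t^2\mid x_t]\le c_v^2\sigma_t^2$ of [MLR] always holds with $c_v=2$, since squaring is 2-Lipschitz on $[0,1]$.

**Definition 3.3** (Russo & Van Roy, 2013). An *Eluder sequence* at scale $\epsilon$ is a list of triples $(x_i,f_i,f_i')\in\mathcal X\times\mathcal F^2$ such that, for each $i$,
$$\sum_{j<i}(f_i-f_i')^2(x_j)\le\epsilon^2<(f_i-f_i')^2(x_i).$$
We let $d_{\mathcal F}$ be the maximum length over all $\epsilon>0$.

**Oracle Algorithms** A query lists points $x_i\in\mathcal X$ and losses $l_i$. The oracle returns a minimizer of $\sum_i l_i(f(x_i))$ over $\mathcal F$, which the learner may evaluate anywhere at any later time.

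- A *least squares oracle* accepts $l_i(v)=w_i(v-Y_i)^2$ with $w_i\ge0$ and $Y_i\in\mathbb R$. This is Assumption 4.1 of [MLR], applied to $\mathcal F$.
- A *convex-loss oracle* accepts all convex losses that are finite on $(0,1)$.

Ties are broken by a fixed ordering of $\mathcal F$ that is part of the instance.

**Definition 3.4.** An *oracle algorithm of cost $Q$* knows $\mathcal X$, $T$ and upper bounds on $d_{\mathcal F}$ and $\log N_{\mathcal F}$. It accesses $\mathcal F$ only through the oracle. Its queries, queried points and function evaluations number at most $Q$ in total. Randomization and all other computation are free.

## 4 Lower Bound for Oracle Algorithms

We describe a random instance, state its regret bound, and then outline the proof.

### 4.1 Instance Description

There are two cases: **(a)** a least squares oracle with $d\ge k^2$, and **(b)** a convex-loss oracle with $d\ge k^3$.

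**Parameters** Fix $\xi\in(0,1)$, and put $J=\lceil4/\xi\rceil$ and $\eta=\xi/(4J+10)$. Assume $T\ge dk$ and $\max\{T,Q\}\le\exp(k^\eta)$. Set
$$\ell=\lceil20k^\eta\rceil,\quad r=\lfloor k/\ell\rfloor,\quad n=\lceil T/r\rceil,\quad A=kT,\quad\alpha=k^{-1/J}.$$
Let $K$ be the largest perfect square at most $k/\ell^{2J+4}$. Put $s=\sqrt K$ in case (a) and $s=1$ in case (b). Finally, set
$$\rho=\frac{s^2}K,\quad\Delta=\Big\lfloor\sqrt{\rho d/\ell}\Big\rfloor,\quad\theta=\frac\alpha\ell\sqrt{\frac Kn},\quad\kappa=\frac\theta{8Js},\quad M_m=2^{K\ell^{2m+3}}\quad(0\le m\le J).$$
For large $k$, which we assume throughout,
$$\log(TQ)\le\tfrac\ell{10},\quad\log M_J\le r,\quad\rho d\ge k^2,\quad\Delta\ge50Js,\quad \tfrac nK\ge k,\quad\theta\le\tfrac12,\quad\kappa\Delta\le\tfrac18.$$

**Domain** Split $[T]$ into $r$ consecutive epochs of length at most $n$. A *site* is a pair $z=(t,a)\in[T]\times[A]$. A *record* for epoch $i$ is a sequence $b=(B_1,\dots,B_{i-1})$ of proper subsets of $[J]$. There are at most $2^{Jr}$ records, and we give them distinct uniformly random labels in $[4^{Jr}]$.

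Let $\mathcal X=[4^{Jr}]\times[T]\times[A]$. A point is *valid* if its label belongs to a record $b$ for the epoch of its site $z$. We then write it as $(b,z)$. Every function in $\mathcal F$ has the form $f=\frac12+\kappa F$, where $F$ is integer-valued and vanishes at invalid points.

**Rewards** Draw a *needle* $a_*$ uniformly from $[A]$. For each site $z$ and *layer* $j\in[J]$, independently draw a symmetric $u_z^j\in\{0,\pm1\}$ that is nonzero with probability $1/K$. For $z=(t,a)$, define
$$F_*(b,z)=\Delta\mathbf 1\{a=a_*\}+s\sum_ju_z^j.$$

When $z_t=(t,a_t)$ is played, the layers produce independent outputs $y_t^j$. If $u_{z_t}^j=0$, then $y_t^j=0$. Otherwise $y_t^j=0$ with probability $1/2$, and $y_t^j=\pm u_{z_t}^j$ with probability $(1\pm\theta)/4$. The reward is
$$y_t=\frac12+\frac1{4J}\sum_jy_t^j+\kappa\Delta\mathbf 1\{a_t=a_*\}. \tag{4.1}$$
It lies in $[0,1]$ and has mean $f_*(x_t)$.

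Let $\mathcal G$ consist of the second moments of (4.1), as functions of the site, for all possible $(u,a_*)$. This class is not random, so the learner may know it entirely. There are $kT^2$ sites, so $d_{\mathcal G},\log N_{\mathcal G}\le T^3$.

**Adaptive Decision Sets** Round $t$ offers $\{(b,(t,a)):a\in[A]\}$, where $b$ is the current record. Call the restriction of layer $j$ to epoch $i$ the *cell* $(i,j)$. After epoch $i$, the environment computes
$$L_{i,j}=\prod_{t\text{ in epoch }i}(1+\theta u_{z_t}^jy_t^j).$$
Independently for each $j$, it leaves $j$ out of $B_i$ with probability $\min\{1,(1-\alpha)/L_{i,j}\}$, and includes it otherwise. If this gives $B_i=[J]$, which we call an *overflow*, it resets $B_i=\varnothing$.

**Decoys** For $m\in[J]$, put $p_m=16^{-m}\rho$. Let $\nu_m$ be the law with mass $p_m/2$ at each of $\pm1$, mass $T^{-4}$ at each integer $v$ with $2\le|v|\le ms$, and the remaining mass at $0$. Let $\nu_0$ be the point mass at $0$.

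For each epoch $i$, needle $a$, proper subset $G\subset[J]$ and index $\omega\le M_{J-|G|}$, independently draw a *codeword* $\gamma[i,a,G,\omega]$. It has i.i.d. entries of law $\nu_{J-|G|}$ on the sites of epoch $i$. Its *pattern* is
$$P[i,a,G,\omega]=s\sum_{j\in G}u^j+\gamma[i,a,G,\omega],$$
whose entries lie in $[-Js,Js]$.

There is one *decoy* for each choice of

- a needle $a\in[A]$;
- a length $q\in[r]$ and proper subsets $G_1,\dots,G_q$ of $[J]$, called *guesses*;
- indices $\omega\le M_0$ and $\omega'\le M_{J-|G_q|}$;
- a copy number in $[4^r]$.

Each decoy has its own independent uniform signs $\chi(b)\in\{\pm1\}$, one per record. It is *alive* at a record $b$ for epoch $i$ if $i\le q$ and $b=(G_1,\dots,G_{i-1})$. At $z=(t,a')$, its value is
$$F(b,z)=\Delta\mathbf 1\{a'=a\}+\begin{cases}P[i,a,G_i,\omega]_z&\text{if alive and }i<q,\\P[i,a,G_i,\omega']_z&\text{if alive and }i=q,\\P[i,a,\varnothing,1]_z+3Js\,\chi(b)&\text{otherwise.}\end{cases}$$

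The class $\mathcal F$ consists of the decoys and $f_*$. Its values lie in $[1/4,3/4]$, and $\log N_{\mathcal F}=O(r)\le k$. We order decoys by increasing $q$, then by increasing $|G_q|$, and then lexicographically. The function $f_*$ comes last.

### 4.2 Regret Bound

**Theorem 4.1.** For every $\xi\in(0,1)$ there are $\eta>0$ and $k_0$ with the following property. Let $k\ge k_0$, $T\ge dk$ and $\max\{T,Q\}\le\exp(k^\eta)$. Consider an oracle algorithm of cost $Q$, and suppose that either

(a) it uses a least squares oracle and $d\ge k^2$, or

(b) it uses a convex-loss oracle and $d\ge k^3$.

Then some instance with adaptive decision sets of size $kT$ satisfies Assumptions 3.1 and 3.2, has
$$d_{\mathcal F}\le d,\qquad\log N_{\mathcal F}\le k,\qquad d_{\mathcal G},\log N_{\mathcal G}\le T^3,$$
and gives, with probability at least $0.9$,
$$\Lambda\le T/k^{1-\xi}\qquad\text{and}\qquad\mathrm{Regret}(T)\ge\sqrt{dk^{1-\xi}T}\ge k^{1-\xi}\sqrt{d\Lambda}.$$
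This holds even if the algorithm knows $\mathcal G$ and the displayed bound on $\Lambda$.

*Proof.* Section 4.3 gives an outline, and Appendix C gives the full argument. □

**Corollary 4.2.** Consider an oracle algorithm that is given bounds $d\ge d_{\mathcal F}$ and $k\ge\log N_{\mathcal F}$ and has cost polynomial in $d,k,T$ and $\max_t|\mathcal X_t|$. Suppose that on every instance of Section 3, with probability at least $1/2$,
$$\mathrm{Regret}(T)=\widetilde O\big(d^{\beta_1}k^{\beta_2}\sqrt\Lambda+\mathrm{poly}(d,k)\,T^{\beta_3}\big),\qquad\beta_3<1/2.$$
Then $2\beta_1+\beta_2\ge2$ for a least squares oracle, and $3\beta_1+\beta_2\ge5/2$ for a convex-loss oracle. In particular, no such algorithm attains (1.1) with $C_{\mathcal G}$ removed.

*Proof.* Take $d=k^2$ or $d=k^3$, respectively. Let $T$ be a fixed power of $k$ large enough that $T\ge dk$ and the additive term is $o(\sqrt T)$. Theorem 4.1 applies for large $k$, and its event intersects the algorithm's success event. Hence $d^{\beta_1}k^{\beta_2+o(1)}\ge k^{1-\xi}\sqrt d$. Let $k\to\infty$ and then $\xi\to0$. □

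### 4.3 Proof Sketch

**Concentrating the Evidence** Each cell carries little evidence about $f_*$. The environment uses rejection sampling to confine that evidence to the cells listed in the record. Even for a learner that is shown those cells, the remaining cells have almost exactly symmetric signs. The record has only $O(r)$ bits, so the class can contain decoys that guess it, for every needle.

**Outscoring the Hidden Cells** The learner can still detect some noisy sites, where $f_*$ varies much more than a codeword does. The next lemma shows that roughly $K$ bits of choice among codewords compensate for this. A *score* is a sum $S(v)=\sum_zS_z(v_z)$ of concave functions, each quadratic in case (a). Negated oracle losses are scores.

**Lemma 4.3.** Let $Z$ be a set of sites, with integers $1\le h_z\le m_z\le J$ for $z\in Z$. Let $U$ have independent symmetric entries $U_z\in s\cdot\{-h_z,\dots,h_z\}$ with $\mathbb P(U_z\ne0)\ge1/(4K)$. Let $\gamma^1,\dots,\gamma^N$ be independent of $U$, each with law $\bigotimes_z\nu_{m_z-h_z}$. Suppose that a score $S$ satisfies
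$$\mathbb P\big(\max_\omega S(U+\gamma^\omega)\ge\vartheta\big)\ge e^{-\ell}.$$
Then $\nu=\bigotimes_z\nu_{m_z}$ satisfies $\nu(S\ge\vartheta)\ge\exp\big(-C\ell(\log N+K\ell)\big)$.

*Proof.* See Appendix A. □

With high probability, the oracle therefore returns neither $f_*$ nor a decoy that exposes a hidden cell. The learner then learns nothing about $a_*$.

**Controlling the Eluder Dimension** No decoy guesses all $J$ layers of an epoch. Decoys with different needles thus have independent random components at every valid point, which keeps them apart.

**Lemma 4.4.** With probability $1-o(1)$, $d_{\mathcal F}=O((r^2+\Delta^2)/\rho)=O(d/\ell)$, and hence $d_{\mathcal F}\le d$.

*Proof.* See Appendix B. □

## 5 Upper Bounds in the Same Oracle Model

UCB-MLR uses an uncertainty defined by a supremum over pairs of functions. To compare it with Theorem 4.1, we verify that its rate needs no oracle for pairs. The rate is due to [MLR]; only the implementation differs.

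**Proposition 5.1.** Under Assumptions 3.1 and 3.2, an algorithm of cost $\widetilde O(T^2\max_t|\mathcal X_t|)$, using least squares oracles for $\mathcal F$ and $\mathcal G$ and knowing their sizes, attains (1.1) with probability $1-\delta$. Without $\mathcal G$, the same cost suffices for regret $\widetilde O(\sqrt{dkT}+dk)$.

*Proof.* See Appendix D. □

The second claim shows that the regret $\sqrt{dk^{1-\xi}T}$ in Theorem 4.1 is the largest possible, up to $k^{\xi/2}$ and logarithmic factors.

## 6 Conclusion

With adaptive decision sets, black-box regression over $\mathcal F$ cannot attain the rate of [MLR] at polynomial cost without paying for a variance model. The construction uses a large domain, although each decision set has polynomial size. It does not cover algorithms that enumerate $\mathcal F$ or have a separate oracle for pairs of functions. It also leaves the reinforcement learning theorem of [MLR] untouched, since there the transition class supplies second moments. The best exponent $\beta\ge3/4$ in a $\mathcal G$-free least squares bound $d^\beta\sqrt{k\Lambda}$ remains open.

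## A Proof of Lemma 4.3

Condition on the event in the hypothesis, and let $\gamma$ be the first $\gamma^\omega$ that witnesses it. Relative to the unconditioned law of $(U,\gamma^1)$, the pair $(U,\gamma)$ has density at most $Ne^\ell$. The vector $U$ alone has density at most $e^\ell$.

Let $I_z$ and $I_z'$ be the KL divergences of $(U_z,\gamma_z)$ and of $U_z$ from the corresponding reference marginals. Put $e_z=I_z+KI_z'$. The reference law is a product, so superadditivity of KL divergence gives
$$\sum_ze_z\le\log N+2K\ell. \tag{A.1}$$
For each $z$ we construct a law $\nu_z'$ with
$$\mathbb E_{\nu_z'}S_z\ge\mathbb ES_z(U_z+\gamma_z),\qquad\mathrm{KL}(\nu_z'\|\nu_{m_z})\le C\ell e_z+T^{-3}. \tag{A.2}$$

**Moments** Drop the index $z$. Let $\pi$ and $\pi_0$ be the conditioned and reference laws of $(U,\gamma)$. Put $X=U+\gamma$, $\mu=\mathbb E_\pi X$ and $V=\mathbb E_\pi X^2$. Recall that $\|\sqrt\pi-\sqrt{\pi_0}\|_2\le\sqrt I$.

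Let $\check\pi$ be the reflection of $\pi$ through the origin. Since $\pi_0$ is symmetric, every odd function $\varphi$ satisfies
$$2|\mathbb E_\pi\varphi|\le\|\sqrt\pi-\sqrt{\check\pi}\|_2\,\|\varphi(\sqrt\pi+\sqrt{\check\pi})\|_2\le4\sqrt{I\,\mathbb E_\pi\varphi^2}.$$
The same bound holds with $I'$ for functions of $U$. The triangle inequality also gives $(\mathbb E_\pi\gamma^2)^{1/2}\le\sqrt\rho+Js\sqrt I$. Apply these bounds to $X$, $U$ and $\gamma$, and use $s^2I'\le\rho e$, to get
$$\mu^2\le4IV,\qquad|\mu|\le4J\sqrt{\rho e}+2JsI. \tag{A.3}$$

**Two Auxiliary Laws** Let $\mathrm{rd}(x)$ be the law on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Every atom of $\nu_m$ is at least $T^{-4}\ge e^{-\ell}$, so every law on its support has divergence at most $\ell$ from it.

For $|x|\le p_m$, let $\mathrm{tilt}(x)$ be the law on $\{0,\pm1\}$ with mean $x$ and nonzero mass $p_m$. Its divergence from $\nu_m$ is at most $x^2/p_m+T^{-3}$, where the two terms come from the atoms $\pm1$ and $0$.

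Let $c_0>0$ be a sufficiently small constant.

**Sites with $e>c_0\rho$** Take $\nu'=\mathrm{rd}(\mu)$. Jensen's inequality for the piecewise linear interpolation of $S_z$ gives the first part of (A.2). In case (a), $\rho=1$, so the divergence is at most $\ell\le\ell e/c_0$. In case (b), (A.3) gives $|\mu|\le Ce$. The divergence is then at most
$$|\mu|\ell+\log(1/\nu_m(0))\le|\mu|\ell+\rho\le C\ell e.$$

**Sites with $e\le c_0\rho$** If $h<m$, then $\pi_0(X\ne0)\ge p_{m-h}/2\ge8p_m$. Hence
$$\pi(X\ne0)\ge(\sqrt{8p_m}-\sqrt I)^2\ge2p_m.$$
If $h=m$, then $X=U$ is a multiple of $s$, and
$$\pi(X\ne0)\ge\big((4K)^{-1/2}-\sqrt{I'}\big)^2\ge1/(8K).$$
Either way, $V\ge2p_m$. In case (b), also $\mathbb E_\pi|X|\ge2p_m$.

In case (b), $|\mu|\le6J\sqrt{\rho e}\le p_m$, and we take $\nu'=\mathrm{tilt}(\mu)$. Its divergence is at most $Ce+T^{-3}$. By concavity, there are $w_1\in\mathbb R$ and $w_2\ge0$ such that
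$$S_z(v)\le S_z(0)+w_1v-w_2|v|$$
at all integers $v$, with equality at $0,\pm1$. The law $\nu'$ has the same mean as $X$ and a smaller absolute moment, so (A.2) follows.

In case (a), use (A.3) to split $\mu=\mu_1+\mu_2$ into terms of the same sign, with $|\mu_1|\le4J\sqrt e$ and $|\mu_2|\le2JsI$. Put $\lambda=16JI$ and
$$\nu'=(1-\lambda)\,\mathrm{tilt}\Big(\frac{\mu_1}{1-\lambda}\Big)+\lambda\,\mathrm{rd}\Big(\frac{\mu_2}\lambda\Big),$$
omitting the last term if $\lambda=0$. For small $c_0$ we have $\lambda\le p_m$ and $|\mu_1|\le p_m/2$. Also $|\mu_2/\lambda|\le s$, so $\nu'$ is a law on the support of $\nu_m$. Its mean is $\mu$, and its second moment is at most
$$p_m+\mu^2/\lambda+\lambda/4\le V/2+V/4+V/4=V.$$
Since $S_z$ is a concave quadratic, the first part of (A.2) holds. By convexity, the divergence is at most $4\mu_1^2/p_m+T^{-3}+\lambda\ell$, which gives the second part.

**From Expectation to Probability** Under $\bigotimes_z\nu_z'$, the score has mean at least $\vartheta$. Let $g$ be the largest value of $S_z(v)-\mathbb E_{\nu_z'}S_z$ over sites $z$ and integers $|v|\le m_zs$, attained at $(z_0,v_0)$. Replace $\nu_{z_0}'$ by the point mass at $v_0$, and call the resulting product law $\nu''$. This raises the mean by $g$ and the divergence by at most $\ell$.

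If $g>0$, apply Lemma E.1 to the variables $1-(S_z-\mathbb ES_z)/g$ for $z\ne z_0$. It gives $\nu''(S\ge\vartheta)\ge1/13$. If $g=0$, this probability is $1$. Data processing, (A.1) and (A.2) now yield
$$\frac1{13}\log\frac1{\nu(S\ge\vartheta)}-\log2\le\mathrm{KL}(\nu''\|\nu)\le C\ell(\log N+K\ell).\qquad\square$$

## B Proof of Lemma 4.4

We use one counting argument three times.

**Lemma B.1.** Consider $e^{O(r)}$ random vectors indexed by a set $Y$ with $|Y|\ge2$, divided into mutually independent groups. One group is a single deterministic vector. Fix $p\in(0,1)$ and a family of $m$-element subsets of $Y$. Suppose that, on each subset, every other vector has at least $m/2$ independent entries, none of which takes any value with probability above $1-p$.

Call two groups *close* on a subset if a vector of one and a vector of the other differ in at most $pm/4$ entries there. There is a constant $C_1\ge4$ such that, if $pm\ge C_1r$, the following holds with probability at least $1-e^{-m}$. On every subset in the family, only $O(p^{-1}\log|Y|)$ groups are close to another group.

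*Proof.* If at least $2h$ groups are close to another group, the closeness graph contains a forest with $h$ edges. There are at most $|Y|^me^{O(rh)}$ choices of the subset and the witnessing pairs of vectors.

Root each tree, using the deterministic group as a root if it occurs, and expose parents before children. By Chernoff's bound, each child's vector is close to its parent's with conditional probability at most $e^{-pm/16}$. For large $C_1$, the total probability is at most $|Y|^me^{-pmh/32}$. Take $h=\lceil32(1+\log|Y|)/p\rceil$. □

*Proof of Lemma 4.4.* Work with the integer functions $F$. At a valid point, each is a needle term plus a pattern plus an *offset* in $\{0,\pm3Js\}$. For $F_*$, the pattern is $s\sum_ju^j$ and the offset is zero. Pattern and offset together have magnitude at most $4Js$. If two functions have different offsets at a record, these combined parts differ at every site of its epoch.

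Apply Lemma B.1 as follows, always taking the deterministic vector from $F_*$.

1. For each epoch, condition on $u$. Take its patterns as singleton groups and its sites as $Y$. Use $p=p_J$ and $m_1=\lceil C_1r/p\rceil$. At most $O(\ell/\rho)$ patterns are close to another.
2. Take the offset vectors of the functions as singleton groups and the records as $Y$. Use $p=1/2$ and $m_2=\lceil2C_1r\rceil$. The hypothesis holds because a decoy is alive at no more than $r$ records. At most $O(r)$ functions are close to another.
3. Condition on $u$, $a_*$ and all signs. Group the decoys by needle, take the valid points as $Y$, and allow subsets with distinct sites. Use $p=p_J$ and $m_3=\lceil(C_1r+16\Delta^2)/p\rceil$. At most $O(r/\rho)$ groups are close to another.

All these conclusions hold with probability $1-o(1)$.

Now fix an Eluder sequence at any scale $\epsilon$. Its points are valid and distinct, and its unordered pairs of functions are distinct. Call a step *high* if the needle terms of its two functions differ at its point, and *low* otherwise.

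**Low Steps** A low step requires $\epsilon<8Js$. At earlier points, the needle terms of its pair therefore agree, and the remaining parts differ at most $64J^2s^2\le r$ times.

Fix a record and its first $m_1$ low steps. Any later low step with this record has equal offsets and two distinct patterns that are close on those $m_1$ sites. No two such steps use the same pair of patterns, since the later pair would then differ by more than $\epsilon$ at the earlier point. By item 1, the record has at most $m_1+O(\ell^2/\rho^2)=O(r/\rho)$ low steps.

The first $m_2$ records visited by low steps thus contribute $O(r^2/\rho)$ steps. Every other low step uses two functions whose offsets are close on these records. By item 2, there are $O(r^2)$ such pairs.

**High Steps** Here $\epsilon<\Delta+8Js$. The pair of a high step differs by at least $\Delta-8Js$ at every valid point with the same action $a$. Since $2(\Delta-8Js)^2>(\Delta+8Js)^2$, each action occurs in at most two high steps.

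Keep one high step per action. After the first $m_3$ kept steps, each pair differs at no more than $4\Delta^2$ of those $m_3$ points. Its functions lie in two different close groups, and its action is the needle of one of them. By item 3, there are at most $2m_3+O(r/\rho)$ high steps.

Adding the two counts gives $O((r^2+\Delta^2)/\rho)$. □

## C Proof of Theorem 4.1

**Step 1: Two properties of the class.** We use two kinds of *lists*:

- $(\gamma[i,a,G,\omega])_{\omega\le M_{J-|G|}}$, for fixed $i,a,G$;
- the concatenations $(\gamma[1,a,G_1,\omega],\dots,\gamma[q,a,G_q,\omega])_{\omega\le M_0}$, for fixed $a,G_1,\dots,G_q$.

Each list is an i.i.d. sample. Call a list of length $M$ a *net* if it meets every set $\{S\ge\vartheta\}$, with $S$ a score, that has probability at least $M^{-1/2}$.

Encode each entry of a vector by the indicators of its possible values. These sets then become halfspaces in a Boolean cube of dimension at most $T^3$. By Sauer's lemma, there are at most $\exp(T^7)$ of them. Each is missed with probability at most $\exp(-\sqrt M)\le\exp(-T^8)$. There are $e^{O(r)}$ lists, so all are nets with probability $1-o(1)$.

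Next, fix all parameters of a decoy except its copy number. Fix a record for the last epoch, and prescribe signs on its $r$ prefixes. The probability that no copy has these signs is $(1-2^{-r})^{4^r}$. There are $e^{O(r)}$ choices, so with probability $1-o(1)$ a matching copy always exists.

**Step 2: A simulated game.** During epoch $i_0$, let $(B_1,\dots,B_{i_0-1})$ be the current record, and put $B_i=\varnothing$ for $i\ge i_0$. The prefixes of the current record are *realized*. A cell $(i,j)$ is *hidden* if $j\notin B_i$. A decoy is *safe* if
$$q\le i_0,\qquad G_i=B_i\ \text{ for }i<q,\qquad G_q\subseteq B_q.$$
A safe decoy remains safe in later epochs.

The simulated game uses the same randomness as the real game, with three changes:

- rewards omit the needle term in (4.1);
- labels of unrealized records are treated as invalid;
- the oracle minimizes over safe decoys only.

It stops early after an overflow, or when a cell has produced more than $n/K$ nonzero outputs. We may assume that the learner respects its cost bound whatever answers it receives.

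Define the *view* to consist of the learner's coins, the past actions and outputs $y_t^j$, the realized records and their labels, all signs $\chi$, all cells that are not hidden, and all codewords $\gamma[i,a,G,\omega]$ with $G\subseteq B_i$. The view determines everything the learner sees in the simulated game. The needle $a_*$ is independent of this entire game.

**Step 3: The posterior.** The likelihood of $y_t^j$ equals its likelihood at $\theta=0$ times $1+\theta u_{z_t}^jy_t^j$. Given a view, let $\mathbb P_0$ be the law under which each hidden entry has its prior updated only by the likelihood at $\theta=0$. Under $\mathbb P_0$, the needle and the unseen codewords keep their independent priors.

The hidden entries are then independent and symmetric. An entry is nonzero with probability $1/K$ if unplayed, $1/(2K-1)$ if it produced zero, and $1$ otherwise. Thus $s$ times the sum of any nonempty set of hidden layers satisfies the conditions on $U$ in Lemma 4.3.

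The learner's actions are functions of the view. By Bayes' rule, the true posterior therefore has density with respect to $\mathbb P_0$ proportional to
$$\prod_{i<i_0,\ j\notin B_i}\min\{L_{i,j},1-\alpha\}\cdot\prod_jL_{i_0,j},$$
where $L_{i_0,j}$ runs over the rounds played so far. The factors involve different cells.

Under $\mathbb P_0$, each $L_{i,j}$ is a product of at most $n/K$ independent factors $1\pm\theta$ with uniform signs. Hence $\mathbb E_0L_{i,j}=1$ and $\mathbb E_0L_{i,j}^2\le e^{\alpha^2/\ell^2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, Hoeffding's inequality gives
$$\mathbb P_0(L_{i,j}<1-\alpha)\le e^{-\ell^2/8}.$$
After normalization, the first product is thus at most $(1-e^{-\ell^2/8})^{-Jr}\le2$. The second has second moment at most $2$. By Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb P(E\mid\text{view})\le3\sqrt{\mathbb P_0(E)}. \tag{C.1}$$

At the end of an epoch, given the view, the layers enter $B_i$ independently. Each does so with probability
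$$1-\mathbb E_0\min\{L_{i,j},1-\alpha\}\le\alpha+e^{-\ell^2/8}\le2\alpha.$$
An overflow therefore has total probability at most $r(2\alpha)^J\le2^J/\ell=o(1)$.

The simulated game does not use the entries $u_{(t,a)}^j$ before round $t$. Each output is thus nonzero with conditional probability $1/(2K)$. By Chernoff's bound, the other stopping rule applies with probability at most $Jre^{-n/(6K)}=o(1)$.

Similarly, $\sigma_t^2\le J^{-2}\sum_j\mathbf 1\{u_{z_t}^j\ne0\}$ gives $\mathbb E\Lambda\le T/K$ in the simulated game. So $\Lambda\le\ell T/K$ with probability $1-o(1)$.

**Step 4: The two oracles agree.** Fix a view whose lists are nets and whose signs have the matching property of Step 1. Fix the learner's next query, and consider its loss on points with realized records. We show that, with high probability, every function that is not a safe decoy is matched or beaten by a safe decoy earlier in the ordering.

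*The true function.* Condition also on $a_*$. On realized points of epoch $i$,
$$F_*=\Delta\mathbf 1\{a=a_*\}+s\sum_{j\in B_i}u^j+U,\qquad U=s\sum_{j\notin B_i}u^j.$$
The negated loss is a score $S(U)$. Consider the safe decoys with needle $a_*$, guesses $(B_1,\dots,B_{i_0})$ and $\omega'=\omega$. They replace $U$ by the members of a net of length $M_0$.

Suppose $S(U)$ strictly exceeds every score in this net with $\mathbb P_0$-probability at least $e^{-\ell}$. Scores take finitely many values, so we may apply Lemma 4.3 with a threshold $\vartheta$ above the net's maximum. Take $N=1$ and $h_z=m_z=J-|B_i|$ on epoch $i$. The lemma gives
$$\nu(S\ge\vartheta)\ge e^{-CK\ell^2}\ge M_0^{-1/2},$$
contradicting the net property. So $f_*$ strictly beats these decoys with probability less than $e^{-\ell}$.

*An unsafe decoy.* Let $i\le\min\{q,i_0\}$ be the last epoch in which it is alive at the realized record, and put $G=G_i\cap B_i$. Compare it with the safe decoys having the same $a$ and $\omega$, guesses $(B_1,\dots,B_{i-1},G)$, and any final index. Choose their copies to match its signs on the realized records.

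These decoys agree with it at all realized points outside epoch $i$. They also precede it in the ordering, since either $i<q$, or $i=q$ and $|G|<|G_q|$.

If $G=G_i$, one of them has the same pattern in epoch $i$, and hence the same loss. Otherwise, put $h=|G_i\setminus B_i|$ and $m=J-|G|$. Apart from terms shared with the safe decoys, its pattern is
$$U+\gamma[i,a,G_i,\omega''],\qquad U=s\sum_{j\in G_i\setminus B_i}u^j,$$
for some $\omega''\le M_{m-h}$. These codewords are unseen. The safe decoys supply a net of length $M_m$, and
$$C\ell(\log M_{m-h}+K\ell)\le\tfrac12\log M_m.$$
As before, Lemma 4.3 shows that some $\omega''$ strictly beats this net with $\mathbb P_0$-probability less than $e^{-\ell}$. This event depends on the decoy only through $(i,a,G_i)$.

There are at most $1+2^JrA$ exceptional events per query. Outside them, the first minimizer over $\mathcal F$ is safe, so it is also the simulated answer. By (C.1), an exception occurs at some query with probability at most
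$$3Q\sqrt{(1+2^JrA)e^{-\ell}}=o(1).$$

**Step 5: Regret.** In the simulated game, the learner plays $a_*$ with probability at most $T/A=1/k$. It names the label of a currently unrealized record with probability at most $Q2^{Jr}/(4^{Jr}-r)=o(1)$.

Outside these events and those of Steps 1, 3 and 4, the two games coincide by induction over the interaction. The needle is then never played, so
$$\mathrm{Regret}(T)\ge T\kappa(\Delta-2Js)\ge c\,\alpha\ell^{-2}\sqrt{dkT}\ge\sqrt{dk^{1-\xi}T}.$$
The last inequality uses $1/J+2\eta<\xi/2$. Since $(2J+5)\eta=\xi/2$, we also have
$$\Lambda\le\ell T/K\le4\ell^{2J+5}T/k\le T/k^{1-\xi}.$$

Together with Lemma 4.4, all conclusions hold with probability $1-o(1)$ over the instance and the interaction. By averaging, some fixed instance has $d_{\mathcal F}\le d$ and satisfies both displayed bounds with probability at least $0.9$. □

## D Proof of Proposition 5.1

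Symbols in this appendix are unrelated to the parameters of Section 4.1.

Consider a class $\mathcal H$ and labels $Y_t\in[0,1]$ with mean $h_*(x_t)$, where $h_*\in\mathcal H$. Suppose a variance bound $v_t\le4$ is supplied before $Y_t$ is seen. Put $\lambda=C\log(|\mathcal H|T/\delta)$ and $\|g\|_t^2=\sum_{\tau<t}w_\tau g(x_\tau)^2$. Let $\hat h_t$ be the weighted least squares estimate, and define
$$W_t(x)=\max_{h\in\mathcal H}\frac{|h(x)-\hat h_t(x)|}{\sqrt{1+\|h-\hat h_t\|_t^2/\lambda}}.$$
We compute $\widehat W_t$ with $\max\{W_t,1/T\}\le\widehat W_t\le3W_t+1/T$, and set $w_t=1/(v_t+\widehat W_t(x_t))$.

**Computation** We add one artificial example, as in Foster et al. (2018) and Kong et al. (2021). For both signs and each power of two $\omega\in[2\lambda,4\lambda T^2]$, one query minimizes $\|g\|_t^2+\omega(g(x)\mp1)^2$ over $g\in\mathcal H-\hat h_t$. Let $\widehat W_t(x)$ be $1/T$ plus three times the largest ratio found.

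Suppose $W=W_t(x)\ge1/T$ is attained by $g_0$, say with $g_0(x)=\beta>0$. Choose $\omega\in[2\lambda\beta/W^2,4\lambda\beta/W^2]$. Comparing the minimizer $g$ with $g_0$ gives
$$2\omega g(x)\ge\|g\|_t^2+\lambda+\omega\beta/2\ge\sqrt{2\omega\beta(\|g\|_t^2+\lambda)}.$$
Its ratio is therefore at least $W/\sqrt8$, as required.

**Concentration** We claim that $\|\hat h_t-h_*\|_t^2\le\lambda$ as long as all earlier variance bounds are valid, except with probability $\delta/2$. This gives $|\hat h_t-h_*|\le2\widehat W_t$.

Fix $g\in\mathcal H-h_*$ and $D=2^j\sqrt\lambda\le T$ with $j\ge0$. Sum $w_\tau g(x_\tau)(Y_\tau-h_*(x_\tau))$ over the rounds in which the claim holds, $v_\tau$ is valid and $\|g\|_{\tau+1}\le2D$. This is a martingale with total conditional variance at most $4D^2$. Its increments are at most $5D/\sqrt\lambda$ in magnitude, because
$$|g(x_\tau)|\le W_\tau(x_\tau)\big(\sqrt{1+9D^2/\lambda}+\sqrt2\big).$$
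By Lemma E.2, it reaches $D^2/2$ with probability at most $e^{-\lambda/40}$. Take a union bound over $g$ and $D$. At a first violation of the claim, $g=\hat h_t-h_*$ has $D<\|g\|_t\le2D$ for some $D$. Least squares optimality makes its martingale at least $\|g\|_t^2/2$, a contradiction.

**Summation of Widths** Group the rounds with $W_t(x_t)\ge1/T$ dyadically by $w_t$, by $W_t(x_t)$ and by the numerator attaining $W_t(x_t)$. By Lemma E.3, a group with values near $w$ and $W$ has $O(d_{\mathcal H}\lambda/(wW^2))$ rounds. Hence $\sum_tw_t\widehat W_t(x_t)^2=\widetilde O(d_{\mathcal H}\lambda)$. Cauchy–Schwarz and the definition of $w_t$ give
$$\sum_t\widehat W_t(x_t)=\widetilde O\Big(\sqrt{d_{\mathcal H}\lambda\textstyle\sum_tv_t}+d_{\mathcal H}\lambda\Big). \tag{D.1}$$

**Regret** Following [MLR], run this procedure on $\mathcal F$ with $(Y_t,v_t)=(y_t,\bar\sigma_t^2)$ and on $\mathcal G$ with $(y_t^2,4\bar\sigma_t^2)$. Play a maximizer of $\hat f_t+2\widehat W_t^{\mathcal F}$. Let $\bar\sigma_t^2$ be the value of $\hat g_t-\hat f_t^2+2\widehat W_t^{\mathcal G}+4\widehat W_t^{\mathcal F}$ at $x_t$, clipped to $[0,1]$. By induction,
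$$\sigma_t^2\le\bar\sigma_t^2\le\sigma_t^2+4\widehat W_t^{\mathcal G}(x_t)+8\widehat W_t^{\mathcal F}(x_t).$$
Summing and applying (D.1) gives $\sum_t\bar\sigma_t^2=\widetilde O(\Lambda+dk+d_{\mathcal G}\log N_{\mathcal G})$. Optimism bounds the regret by $4\sum_t\widehat W_t^{\mathcal F}(x_t)$, so (D.1) yields (1.1). For the second claim, use $v_t=1$ and omit $\mathcal G$. □

## E Auxiliary Lemmas

**Lemma E.1** (Feige, 2006). Independent nonnegative random variables $X_1,\dots,X_m$ with mean $1$ satisfy $\mathbb P(\sum_iX_i<m+1)\ge1/13$.

**Lemma E.2** (Freedman, 1975). Suppose a martingale starts at $0$, has increments at most $b$ in magnitude, and has total conditional variance at most $v$. Then it reaches $x>0$ with probability at most $\exp(-x^2/(2v+2bx/3))$.

**Lemma E.3** (after Russo & Van Roy, 2013). Suppose each point $x_t$ of a sequence has a $g_t\in\mathcal H-\mathcal H$ with $|g_t(x_t)|>\epsilon$ and $\sum_{\tau<t}g_t(x_\tau)^2\le B$. Then the sequence has length at most $(B/\epsilon^2+1)d_{\mathcal H}$.

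*Proof.* Keep $\lfloor B/\epsilon^2\rfloor+1$ lists. Append $x_t$ to one on which $g_t^2$ sums to at most $\epsilon^2$. Each list is an Eluder sequence. □

## References

- [MLR] Anonymous. *Multi-Level Regression for Nonlinear Contextual Bandits and RL: Second-Order and Horizon-Free Regret Bounds.* Manuscript.
- I. Attias, S. Hanneke, A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.
- D. Foster, A. Agarwal, M. Dudík, H. Luo, R. Schapire. Practical contextual bandits with regression oracles. *ICML*, 2018.
- D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
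- E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- J. He, Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.
- Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*, 2024.
- D. Kong, R. Salakhutdinov, R. Wang, L. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.
- A. Pacchiano. Second order bounds for contextual bandits with function approximation. *ICLR*, 2025.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*, 2024.
- C. Ye, Y. Jin, A. Agarwal, T. Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.
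- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.
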